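# ON THE CHARACTERIZATION OF DESIGN-CONSISTENT BAYES ESTIMATORS IN FINITE POPULATION SAMPLING

Claude

*Autonomous unpublished manuscript*

We ask which Bayesian models give a design-consistent estimator of a finite population mean. We show that the support of the prior must be closed under an exponential tilt determined by the sampling weights. For bounded outcomes and finitely many weighting classes, this holds for every prior, parametric or not, and it describes exactly the supports of design-consistent priors. In the same setting, one extra parameter makes any prior design-consistent at a cost of $o(1/n)$ in Bayes risk. For categorical data we obtain a necessary and sufficient condition on the individual prior, which extends to multi-stage designs. It implies that the beta-binomial and logistic-normal hierarchical Bayes estimators are not design-consistent, even under a self-weighting design, once three elements are sampled per cluster.

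**1. Introduction.** Lahiri and Mukherjee [12] studied the randomization behavior of Bayes estimators in the framework of Ericson [7]. For normal, Bernoulli and Poisson models, they found the Bayes estimator to be design-consistent under self-weighting designs, but not in general. They restored consistency by an additive correction and left multi-stage designs open. Behind their work lies a more basic question: which Bayesian models need no correction? The question matters to anyone who, like Little [13], wants model-based inference with good design-based properties.

Most known answers are sufficient conditions. Wright [20] treated linear predictors, and Firth and Bennett [8] showed that a generalized linear model with canonical link is design-consistent when the weights enter as covariates. See also Ghosh [9] and, for missing data, Bang and Robins [1] and Ray and van der Vaart [14]. Savitsky and Toth [16] instead weight the likelihood. The closest necessary conditions that we know, beyond the linear case, are those of Gourieroux, Monfort and Trognon [10] and Bondesson [4]. They concern maximum likelihood in smooth parametric families with equal weights, where robust estimation of the mean forces an exponential structure. Robins and Ritov [15] showed that a procedure which ignores the weights cannot succeed uniformly over all weight functions. None of these results gives a necessary condition for a general prior under a given design.

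In Section 2 we give such a condition. The difficulty is that a general model has no score equations and may have no densities, and its posterior need not converge. Our proof builds unfavorable populations from the prior itself. It shows that every normal to the support is orthogonal to a certain vector field. An invariance argument going back to Bony [5] then integrates this field.

In Section 3 we turn to sufficiency and repair a prior by adding one parameter. The corrected estimator is itself a posterior mean, and the enlarged model is the smallest possible. Unlike the correction in [12], it costs nothing to first order. Mixing a trusted prior with a protective one is an idea of Hodges and Lehmann [11]; see also Bickel [3].

In Section 4 we characterize design-consistency for categorical data under multi-stage sampling. Section 5 states the limits of our results. The proofs are collected in the Appendix.

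**2. The Bayes estimator and a necessary condition.** Unit $i$ $(i=1,\ldots,N)$ has a known covariate $x_i$ in a compact metric space $\mathcal X$ and an outcome $y_i$ in a closed set $\mathcal Y\subset\mathbb R$. We wish to estimate $\overline Y=N^{-1}\sum y_i$.

Let $\pi:\mathcal X\to(0,1]$ be continuous, and let $\alpha_N\in(0,1]$ satisfy $\alpha_N\to\alpha$ and $n:=N\alpha_N\to\infty$. Put $\pi_i=\alpha_N\pi(x_i)$. The sample size will be of order $n$, and $\alpha=0$ means a negligible sampling fraction. Throughout the paper we assume the following.

(R.1) The design $p(s)$ is a measurable function of $x_1,\ldots,x_N$, and for some constants $\omega_N=o(n)$,
$$p(s)\le e^{\omega_N}\prod_{i\in s}\pi_i\prod_{i\notin s}(1-\pi_i).$$

This covers Poisson sampling. It also covers simple random sampling, stratified random sampling with finitely many strata, and rejective sampling, since each is Poisson sampling conditioned on an event of probability at least a power of $1/n$.

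A *kernel* $P$ is a map $x\mapsto P_x$ into the laws on $\mathcal Y$ with finite mean, continuous in the Wasserstein distance $W_1$. Write $m_P(x)$ for the mean of $P_x$ and $d(P,P')=\sup_xW_1(P_x,P'_x)$. Thus $|m_P-m_{P'}|\le d(P,P')$. In the Bayesian model, $P$ has a proper prior $\Pi$, and given $P$ the $y_i$ are independent with laws $P_{x_i}$. Any hierarchy of hyperparameters is absorbed into $\Pi$. Let $\mathcal M$ be the support of $\Pi$. We assume that prior means exist:

(R.2) $\int d(P,P')\,\Pi(dP)<\infty$ for some kernel $P'$.

The Bayes estimator is
$$\widehat{\overline Y}{}^{\rm B}=\frac1N\Big\{\sum_{i\in s}y_i+\sum_{i\notin s}\hat m(x_i)\Big\},\qquad \hat m(x)=\int m_P(x)\,\Pi(dP|y_s),\tag{2.1}$$
where any measurable version of the posterior may be used. It is *design-consistent* if $\widehat{\overline Y}{}^{\rm B}-\overline Y\to0$ in design probability for every sequence of populations such that
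$$\lim_{R\to\infty}\limsup_N N^{-1}\sum_i|y_i|\,1(|y_i|>R)=0.$$

Define the *tilt* $P^t$ of a kernel, when the denominators are finite, by
$$P^t_x(dy)=\frac{e^{tw(x)y}P_x(dy)}{\int e^{tw(x)u}P_x(du)},\qquad w(x)=\frac1{\pi(x)}-\alpha.\tag{2.2}$$
In the limit, $w(x_i)$ is proportional to $1/\pi_i-1$, the number of unsampled units that unit $i$ represents.

Fix a probability measure $\nu$ on $\mathcal X$ with full support, and write $\nu P$ for the joint law $\nu(dx)P_x(dy)$. Call $P_0\in\mathcal M$ *regular* if $\nu P_0$ has a weak neighborhood $\mathcal U$ such that $\{P\in\mathcal M:\nu P\in\mathcal U\}$ is relatively compact for $d$. No smoothness is involved.

THEOREM 2.1. *Assume* (R.1) *and* (R.2), *and suppose that the Bayes estimator is design-consistent. Then, for every regular $P\in\mathcal M$, the tilt $P^t$ exists and belongs to $\mathcal M$ for all $t$ near $0$. If $\mathcal M$ is compact, this holds for every $P\in\mathcal M$ and every real $t$.*

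REMARK 2.1. If $\mathcal X$ is finite and $\mathcal Y$ is bounded, the space of kernels is compact, so the theorem applies to every prior. The populations used in the proof are mild. They consist of independent draws from a law whose density with respect to some $\nu P$, $P\in\mathcal M$, is uniformly as close to $1$ as we please.

EXAMPLE 1. Let $\mathcal X$ be finite and $\mathcal Y$ bounded. Suppose that the model ignores the weights, so that $P_x$ does not depend on $x$, and that it contains a nondegenerate law. If $\pi$ is not constant, tilts of this law depend on $x$. Hence no such prior is design-consistent.

EXAMPLE 2. Consider simple random sampling with $\alpha<1$ and no covariates. Members of the lognormal family, or of a Student location-scale family with finite mean, are regular by the convergence of types theorem. Their tilts do not exist for $t>0$. Hence no prior on these families that satisfies (R.2) is design-consistent.

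EXAMPLE 3. Consider binary regression with linear predictor in a finite-dimensional space $L$ of continuous functions, and a prior with full support in $L$. The constant kernel $1/2$ is regular. Indeed, if predictors tend to infinity in a direction $f\ne0$, the success probabilities tend to $0$ or $1$ on the open set $\{f\neq0\}$.

For the logit link, Theorem 2.1 gives $w\in L$, so the covariate of [8] is indispensable. For the probit link it gives $H(tw)\in L$ for small $t$, where $H$ converts logits to probits. Since $H$ is analytic and not a polynomial, differentiation at $t=0$ puts infinitely many powers of $w$ in $L$. Thus, if $\pi$ takes infinitely many values, no finite set of covariates makes a probit model design-consistent.

**3. Sufficiency and a Bayesian correction.** We first record the converse for ordinary parametric models. It is essentially the argument of [8] combined with that of Berk [2].

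PROPOSITION 3.1. *Assume the following conditions.*

(R.3) *$\Pi$ is carried by a set $\mathcal M^\circ\subset\mathcal M$ of kernels having densities $f_P(y|x)$ with respect to a measure with support $\mathcal Y$. The densities are positive and jointly continuous in $(P,x,y)$.*

(R.4) *For each $P\in\mathcal M^\circ$, we have $P^t\in\mathcal M^\circ$ for all $t$ near $0$.*

*Consider a bounded sequence of populations on which the posterior is tight: for each $\delta>0$ there is a compact $\mathcal C\subset\mathcal M^\circ$ such that*
$$\int_{\mathcal C^c}(1+\sup_x|m_P(x)|)\,\Pi(dP|y_s)\le\delta$$
*with design probability at least $1-\delta$ for large $N$. Then $\widehat{\overline Y}{}^{\rm B}-\overline Y\to0$ in design probability.*

REMARK 3.1. For continuous outcomes, the support alone cannot decide the matter. Take $\mathcal Y=[0,1]$ and simple random sampling with $\alpha<1$. Let $\Pi$ be carried by a weakly dense sequence of nondegenerate laws with disjoint finite supports, each having positive mass. Then $\mathcal M$ contains every law. Yet the estimator fails on a constant population whose value is an atom of one of these laws other than its mean.

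Now let $\mathcal Y$ be bounded, let $\Pi$ be arbitrary, and fix $0<\lambda<1$. Let $\Pi^+$ be the law of $P^T$, where $P\sim\Pi$ and, independently,
$$T\sim(1-\lambda)\delta_0+\tfrac{\lambda}{2}e^{-|t|}\,dt.\tag{3.1}$$
Its support $\mathcal M^+$ is the closure of $\{P^t:P\in\mathcal M,\ t\in\mathbb R\}$.

Let $\widehat{\overline Y}{}^{+}$ be the Bayes estimator under $\Pi^+$. We use a version of the posterior in which $P\in\mathcal M$ and the law of $T$ given $P$ is computed by Bayes' formula. On the null set of samples where this is impossible, we use $N^{-1}\sum_{i\in s}y_i/\pi_i$. Consider the following conditions.

(R.5) For each $\delta>0$, the vectors $(m_P(x_1),\ldots,m_P(x_N))$, $P\in\mathcal M^+$, can be covered by $e^{o(n)}$ sup-norm balls of radius $\delta$, uniformly in the $x_i$.

(R.6) The empirical law of the $x_i$ converges to $\nu$, and some estimator $\bar y_w$ has design fourth moment $E_d(\bar y_w-\overline Y)^4=O(n^{-2})$, uniformly in the $y_i$.

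Condition (R.5) is automatic for finite $\mathcal X$. The moment bound in (R.6) holds for the usual estimators under Poisson and stratified random sampling.

THEOREM 3.1. *Let $\mathcal Y$ be bounded.*

(a) *Under* (R.5), *$\widehat{\overline Y}{}^{+}$ is design-consistent.*

(b) *Under* (R.6), *with expectations over the design and the original prior,*
$$E(\widehat{\overline Y}{}^{+}-\overline Y)^2=E(\widehat{\overline Y}{}^{\rm B}-\overline Y)^2+o(1/n).$$

In the examples of [12], the correction is $\bar y_w-\bar y_s$, where $\bar y_s$ is the sample mean. It raises the Bayes risk by its own mean square. For unequal weights this is of order $1/n$, as is the Bayes risk itself. Part (b) shows that design-consistency does not require this loss.

Every nonempty closed set of kernels is the support of some prior. Theorems 2.1 and 3.1 therefore give the following.

COROLLARY 3.1. *Let $\mathcal X$ be finite and $\mathcal Y$ bounded. A nonempty closed set of kernels is the support of a prior with a design-consistent Bayes estimator if and only if it is closed under the tilts* (2.2). *Every such support that contains $\mathcal M$ contains $\mathcal M^+$.*

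**4. Multi-stage designs.** Now the $N$ units are clusters and $\mathcal X$ is a finite set of cluster types. The type fixes the number of elements, and each element takes values in a finite set of numbers. A cluster has a configuration $z=(x,y)$, where $y$ is a vector, and a total $\tau(z)$. The target is $\overline Y=N^{-1}\sum\tau(z_i)$.

Clusters are selected according to (R.1). In a selected cluster of type $x$, a set $u$ of elements is drawn with probability $q(u|x)$, independently across clusters and in any number of stages. Every element has a positive chance of being drawn. We observe $o=(x,u,y_u)$, and we consider only those $o$ with $\kappa(o):=\pi(x)q(u|x)>0$. Let $\hat\tau(o)$ be the within-cluster Horvitz–Thompson estimator of $\tau$.

A kernel $P$ now gives the joint law of a cluster's outcomes, and we write $P(z)=P_x(\{y\})$. Clusters are independent given $P$, and the Bayes estimator is the posterior mean of $\overline Y$. For any function $\gamma$ of $z$, let $\gamma(o)$ be its sum over the configurations compatible with $o$. Put
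$$\Gamma=\{(P(o))_o:P\in\mathcal M\},\qquad L_P=\{(\gamma(o))_o:\gamma(z)=0\text{ whenever }P(z)=0\}.$$
For $P(o)>0$, let
$$c_P(o)=\hat\tau(o)/\pi(x)-w(x)E_P(\tau|x)-\alpha E_P(\tau|o).$$
Let $V_P$ be the unique vector in $L_P$ such that
$$\sum_{P(o)>0}\kappa(o)v(o)\frac{V_P(o)}{P(o)}=\sum_{P(o)>0}\kappa(o)v(o)c_P(o)\qquad\text{for all }v\in L_P.\tag{4.1}$$

We assume the following conditions.

(R.7) Some $P\in\mathcal M$ has $P(o)>0$ for all $o$.

(R.8) If $\alpha>0$, distinct members of $\mathcal M$ give distinct points of $\Gamma$.

(R.9) For $P\in\mathcal M$, every vector $(\gamma(o))_o$ that vanishes wherever $P(o)=0$ lies in $L_P$.

Condition (R.7) makes the posterior exist for every sample. The other two are automatic if a selected cluster of each type has a positive chance of complete enumeration, and (R.9) always holds at a strictly positive $P$. Under these conditions, $V_P$ depends only on the point $\xi=(P(o))_o$, and we denote it by $V(\xi)$.

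Call $\zeta$ a *normal* to a subset $\Gamma$ of a Hilbert space at $\xi\in\Gamma$ if
$$\langle\zeta,\xi'-\xi\rangle\le\tfrac12\|\xi'-\xi\|^2\qquad\text{for all }\xi'\in\Gamma.\tag{4.2}$$
Equivalently, $\xi$ is a point of $\Gamma$ nearest to $\xi+\zeta$.

THEOREM 4.1. *Under* (R.7)–(R.9), *the following are equivalent.*

(a) *The Bayes estimator is design-consistent.*

(b) *$\langle\zeta,V(\xi)\rangle=0$ whenever $\zeta$ is a normal to $\Gamma$ at $\xi$.*

(c) *Through every point of $\Gamma$ passes a solution of $d\xi/dt=V(\xi)$, $t\in\mathbb R$, that stays in $\Gamma$.*

When $\alpha=0$, the curves in (c) are the universal least favorable submodels of van der Laan and Gruber [19]. The theorem says that a design-consistent model must be a union of them. For a one-stage design, $V_P(x,y)=P(x,y)w(x)\{y-m_P(x)\}$, and the curves are the tilts.

COROLLARY 4.1. *In the setting of Section* 2, *let $\mathcal X$ and $\mathcal Y$ be finite, and let $\mathcal M$ contain a strictly positive kernel. The Bayes estimator is design-consistent if and only if $\mathcal M$ is closed under the tilts* (2.2).

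The next corollary shows that the positive finding of [12] for self-weighting designs does not extend to two stages.

COROLLARY 4.2. *Let every cluster have $M$ binary elements. Take a simple random sample of clusters, with $\alpha<1$, and a simple random sample of $k$ elements from each, $2\le k\le M$. Model the elements of a cluster as independent Bernoulli$(p)$ given a random effect $p$, where either $p$ is beta or $\operatorname{logit}p$ is normal. Give the two hyperparameters any prior with full support. The hierarchical Bayes estimator is design-consistent if and only if $k=2$.*

REMARK 4.1. The proof also shows that, when $\alpha=0$, a prior with full weak support on the law of $p$ is design-consistent for every $k\ge2$. A Dirichlet process with a base measure of full support is an example.

**5. Concluding remarks.** Design-consistency forces a Bayesian model to be invariant under a flow that is determined by the design. For categorical data this decides the question for each prior. For bounded continuous data and finitely many weighting classes it decides which supports are possible, and Remark 3.1 shows that no condition on the support can do more.

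Our priors are proper and do not change with $N$. The multi-stage theorem is limited to categorical outcomes and finitely many cluster types. We make no claim that the corrected estimator has design error of order $n^{-1/2}$ uniformly over populations, or that its posterior variance estimates its design mean squared error.

## APPENDIX

Write $I_i=1(i\in s)$. By (R.1) and Bernstein's inequality, for fixed numbers $|a_i|\le1$ and $0<\delta\le1$,
$$P_d\Big(\Big|\sum_i(I_i-\pi_i)a_i\Big|>\delta n\Big)\le2\exp(\omega_N-n\delta^2/4).\tag{A.1}$$
In particular, $|s|\le2n$ with probability tending to one.

The first lemma is a form of the invariance theorem in [5]. Its proof is the proximal aiming argument of [6].

LEMMA A.1. *Let $\Gamma$ be a subset of a Hilbert space and $\xi_0\in\Gamma$. Suppose that $\Gamma_r=\{\xi\in\Gamma:\|\xi-\xi_0\|\le r\}$ is compact and that $V$ is a continuous vector field on it. Suppose that $\langle\zeta,V(\xi)\rangle=0$ for every normal $\zeta$ to $\Gamma$ at any $\xi$ with $\|\xi-\xi_0\|<r$. Then $\xi'=V(\xi)$, $\xi(0)=\xi_0$, has a solution in $\Gamma_r$ for $t$ near $0$. If $\Gamma$ is compact and the hypotheses hold on all of $\Gamma$, there is a solution for all $t$.*

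PROOF. Take $C>\sup\|V\|$, $t_0=r/(3C)$ and a step $h$ dividing $t_0$. Start at $z_0=\xi_0$. Let $\xi_j$ be a point of $\Gamma$ nearest to $z_j$, and put $z_{j+1}=z_j+hV(\xi_j)$. While $jh\le t_0$ we have $\|z_j-\xi_0\|\le r/3$, so $\xi_j$ exists and $\|\xi_j-\xi_0\|\le2r/3$. Since $z_j-\xi_j$ is a normal at $\xi_j$,
$$\|z_{j+1}-\xi_{j+1}\|^2\le\|z_{j+1}-\xi_j\|^2\le\|z_j-\xi_j\|^2+h^2C^2.$$
Hence $\|z_j-\xi_j\|^2\le t_0hC^2$.

The polygonal paths through the $z_j$ are $C$-Lipschitz and approach the compact set $\Gamma_r$ as $h\to0$. A subsequence converges uniformly to a curve in $\Gamma_r$ with $\xi(t)=\xi_0+\int_0^tV(\xi(u))\,du$. The same argument applies to $-V$. In the compact case $t_0$ does not depend on the starting point, so solutions can be concatenated. $\square$

**Proof of Theorem 2.1.** Choose bounded Lipschitz functions $\phi_1,\phi_2,\ldots$ that determine weak convergence of laws on $\mathcal X\times\mathbb R$. Scale them so that $\sup|\phi_j|+\operatorname{Lip}(\phi_j)\le2^{-j}$. Then $\Phi=(\phi_j)$ is a 1-Lipschitz map into the unit ball of $\ell^2$. Define
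$$J(P)=\int\Phi\,d(\nu P),\qquad V(P)=\int\Phi(x,y)\,w(x)\{y-m_P(x)\}\,d(\nu P).$$
Both maps are $d$-continuous, and $J$ is injective. Moreover, $J(P_j)\to J(P)$ if and only if $\nu P_j\to\nu P$ weakly.

The main step is the next lemma. It uses a test and a prior mass bound, as in Schwartz [17], but needs no Kullback–Leibler condition because the populations are built from the prior.

LEMMA A.2. *Suppose that the Bayes estimator is design-consistent. Let $P^*\in\mathcal M$ be such that, within $\mathcal M$, $J(P)\to J(P^*)$ implies $d(P,P^*)\to0$. Then $\langle\zeta,V(P^*)\rangle=0$ for every normal $\zeta$ to $J(\mathcal M)$ at $J(P^*)$.*

PROOF. Suppose that $\langle\zeta,V(P^*)\rangle\ne0$.

*Step 1: the populations.* Put $B=2/\min\pi$ and
$$\Psi(x,y)=\frac{\Phi(x,y)-\int\Phi(x,\cdot)\,dP^*_x}{\pi(x)},\qquad\Delta_P=J(P)-J(P^*)=\int\pi\Psi\,d(\nu P).$$
Then $\|\Psi\|\le B$. Fix $0<\varepsilon\le1/(8B^2)$ with $\varepsilon B\|\zeta\|\le1/2$, and define
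$$g=1+\varepsilon\langle\zeta,\Psi\rangle,\qquad Z_P(x)=\int g(x,\cdot)\,dP_x,\qquad Q^P_x=\frac{g(x,\cdot)P_x}{Z_P(x)}.$$
We have $1/2\le g\le3/2$ and $|Z_P-1|\le d(P,P^*)/4$. The function
$$b(P)=\int(1-\alpha\pi)(m_{Q^P}-m_{P^*})\,d\nu$$
is continuous, and $b^*:=b(P^*)=\varepsilon\langle\zeta,V(P^*)\rangle\ne0$.

Let $\delta=|b^*|/4$ and $F=\{P\in\mathcal M:d(P,P^*)\ge\delta\}$. By hypothesis, there is $\rho\in(0,1]$ with $\|\Delta_P\|\ge\rho$ on $F$. Put $\eta=\rho^2/(64B^2)$. Let $U$ be a ball about $P^*$, of radius at most $\eta/4$, on which $|b-b^*|\le\delta$. Then $\Pi(U)>0$, and $1/Z_P\le e^\eta$ for $P\in U$.

We compare two experiments. Under $\mathbb P$, draw $P\sim\Pi$ and then independent pairs $(x_i,y_i)$, $i\ge1$, from $\nu P$. Under $\mathbb Q$, draw $P\sim\Pi(\cdot|U)$ and then independent pairs from $\nu Q^P$. In both, the first $N$ pairs form the population, which is sampled by the design. For the laws of the data $D=(x_1,\ldots,x_N,s,y_s)$,
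$$\frac{d\mathbb Q}{d\mathbb P}(D)\le\frac{e^{\eta|s|}G}{\Pi(U)},\qquad G=\prod_{i\in s}g(x_i,y_i).\tag{A.2}$$

*Step 2: a typical event.* Let $S=\sum_{i\in s}\Psi(x_i,y_i)/g(x_i,y_i)$ and
$$A=\{|s|\le2n,\ \|S\|\le\eta n\}.$$
Under $\mathbb Q$, given $P$, the strong law and (A.1) give
$$\frac Sn\to\int\frac{\int\Phi(x,\cdot)\,d(P_x-P^*_x)}{Z_P(x)}\,\nu(dx)$$
in probability, coordinate by coordinate. The convergence holds in $\ell^2$, because the $j$th coordinate of $\Psi/g$ is $O(2^{-j})$. The limit has norm at most $2d(P,P^*)\le\eta/2$. Hence $\mathbb Q(A)\to1$.

*Step 3: the posterior.* Fix $P\in F$ and let $a=\Delta_P/(4B^2)$. Then $\|a\|\le1$ and $|\langle a,\Psi\rangle/g|\le1$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$,
$$g\,e^{-\langle a,\Psi\rangle/g}\le1+\langle\varepsilon\zeta-a,\Psi\rangle+2B^2\|a\|^2.$$
By (4.2) and the choice of $\varepsilon$,
$$\langle\varepsilon\zeta-a,\Delta_P\rangle+2B^2\|a\|^2\le\Big(\frac\varepsilon2-\frac1{8B^2}\Big)\|\Delta_P\|^2\le-4\eta.$$
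Also $1_A\le e^{\eta n-\langle a,S\rangle}$. By (R.1) we may replace the design by Poisson sampling at the cost of a factor $e^{\omega_N}$. The units are then independent, so
$$E_{\mathbb P}(G1_A|P)\le e^{\omega_N+\eta n}(1-4\eta\alpha_N)^N\le e^{\omega_N-3\eta n}.$$
As $G1_A$ is a function of $D$, (A.2) gives
$$\begin{aligned}E_{\mathbb Q}\Big[1_A\int_Fd(P,P^*)\,\Pi(dP|y_s)\Big]&\le\frac{e^{2\eta n}}{\Pi(U)}E_{\mathbb P}\big[G1_A1_F(P)\,d(P,P^*)\big]\\&\le\frac{e^{\omega_N-\eta n}}{\Pi(U)}\int d(P,P^*)\,\Pi(dP).\end{aligned}$$
This tends to zero by (R.2). Therefore $\sup_x|\hat m(x)-m_{P^*}(x)|\le\delta+o_{\mathbb Q}(1)$.

*Step 4: the error.* Under $\mathbb Q$, the strong law, (A.1) and truncation show that
$$N^{-1}\sum_{i\notin s}\{y_i-m_{P^*}(x_i)\}\to b(P)$$
in probability. With Step 3, this gives $|\overline Y-\widehat{\overline Y}{}^{\rm B}-b^*|\le2\delta+o_{\mathbb Q}(1)$. Hence
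$$\mathbb Q(|\overline Y-\widehat{\overline Y}{}^{\rm B}|>|b^*|/3)\to1.$$
However, $\mathbb Q$-almost every sequence of populations satisfies the integrability condition of Section 2. By design-consistency and dominated convergence, the same probability tends to zero. This is a contradiction. $\square$

Now let $P_0$ be regular. For some $r>0$, the set $\{P\in\mathcal M:\|J(P)-J(P_0)\|\le r\}$ is compact, and $J$ maps it homeomorphically onto its image. Lemma A.2 thus applies at every $P^*\in\mathcal M$ with $\|J(P^*)-J(P_0)\|<r$. Lemma A.1 gives a continuous curve $P_t\in\mathcal M$ with $dJ(P_t)/dt=V(P_t)$. It is defined near $0$, and on all of $\mathbb R$ if $\mathcal M$ is compact.

Put $\mu_t=\nu P_t$ and $a_t(x,y)=w(x)\{y-m_{P_t}(x)\}$. The finite signed measures $\mu_t-\mu_0$ and $\int_0^ta_u\mu_u\,du$ have total mass zero and agree on every $\phi_j$, so they are equal. On each set $\{|y|\le R\}$ the coefficients $a_u$ are bounded, and Gronwall's inequality in total variation gives
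$$\mu_t=\exp\Big(\int_0^ta_u\,du\Big)\mu_0.$$
Thus $P_{t,x}$ has density $\exp\{tw(x)y-w(x)\int_0^tm_{P_u}(x)\,du\}$ with respect to $P_{0,x}$, for $\nu$-almost every $x$. Testing against continuous functions of $y$ with compact support extends this to every $x$. Hence $P_t=P_0^t$. $\square$

**Proof of Proposition 3.1.** Pass to a subsequence along which the empirical law of the population converges to some $Q$. By (A.1), $n^{-1}$ times the log-likelihood of $P$ converges in probability to $\ell(P)=\int\pi\log f_P\,dQ$. Also, uniformly on compact sets of kernels,
$$N^{-1}\sum_{i\notin s}\{y_i-m_P(x_i)\}\to e(P):=\int(1-\alpha\pi)(y-m_P)\,dQ=\frac d{dt}\ell(P^t)\Big|_{t=0}.$$

If $e(P)\ne0$, then $\ell(P^t)>\ell(P)$ for some $t$ with $P^t\in\mathcal M^\circ$. By (R.3), with probability tending to one, the likelihood on a neighborhood of $P^t$ exceeds that on a neighborhood of $P$ by a factor $e^{cn}$, $c>0$. The first neighborhood has positive prior mass, so the posterior mass of the second tends to zero. Finitely many such neighborhoods cover $\{P\in\mathcal C:|e(P)|\ge\delta\}$. The result follows from (2.1) and tightness. $\square$

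**Proof of Theorem 3.1.** (a) We may assume $|s|\le2n$. Given $P$, let $\ell(t)$ be the log-likelihood ratio of $P^t$ to $P$. Then
$$\ell'(t)=\sum_{i\in s}w(x_i)\{y_i-m_{P^t}(x_i)\},\qquad|\ell'|\le Cn,\qquad0\le-\ell''\le Cn,$$
with $C$ free of $P$ and of the data. The function $e^{\ell(t)-|t|}$ and its derivative are integrable, so the derivative integrates to zero. Hence the posterior mean of $\ell'(T)$, given $P$ and $T\ne0$, lies in $[-1,1]$.

If $|\ell'(0)|>\delta n$, then $\ell(t)\ge3n\delta^2/(8C)$ for all $t$ of the appropriate sign with $\delta/(2C)\le|t|\le\delta/C$. The posterior probability of $T=0$ given $P$ is then exponentially small, uniformly in $P$. Since $\delta$ is arbitrary, averaging over $P$ gives
$$\sum_{i\in s}w(x_i)\{y_i-\hat m(x_i)\}=o(n),\tag{A.3}$$
where $\hat m$ now refers to $\Pi^+$. Next,
$$\overline Y-\widehat{\overline Y}{}^{+}=\frac1n\sum_i(\pi_i-I_i)\frac{y_i-\hat m(x_i)}{\pi(x_i)}+\frac1n\sum_{i\in s}\Big\{\frac1{\pi(x_i)}-\alpha_N\Big\}\{y_i-\hat m(x_i)\}.$$
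The second term is $o(1)$ by (A.3). The first is a posterior average of the same expression with $m_P$, $P\in\mathcal M^+$, in place of $\hat m$. These expressions tend to zero uniformly in probability, by (R.5), (A.1) and a union bound. The estimator used on exceptional samples is consistent by (A.1).

(b) Let $E^+$ denote expectation under $\Pi^+$. Put
$$h=d\Pi/d\Pi^+\le1/(1-\lambda),\qquad\hat h=E^+(h|D),\qquad Z=\overline Y-\bar y_w.$$
Where $\hat h>0$, we have $\widehat{\overline Y}{}^{\rm B}-\widehat{\overline Y}{}^{+}=E^+[Z(h-\hat h)|D]/\hat h$. Since $E^+(|h-\hat h|\mid D)\le2\hat h$, the Cauchy–Schwarz inequality gives
$$E(\widehat{\overline Y}{}^{\rm B}-\widehat{\overline Y}{}^{+})^2\le2E^+[Z^2|h-\hat h|]\le2(E^+Z^4)^{1/2}\{E^+(h-\hat h)^2\}^{1/2}.$$
The left side is the excess Bayes risk, and $(E^+Z^4)^{1/2}=O(1/n)$ by (R.6).

It remains to show that $\hat h\to h$ in $L^2$. Because $J$ is a continuous injection on a Polish space, $h$ is a Borel function of $J(P)$. It can therefore be approximated in $L^2(\Pi^+)$ by bounded continuous functions of $J(P)$. By (R.6) and (A.1), the statistic $n^{-1}\sum_{i\in s}\Phi(x_i,y_i)/\pi(x_i)$ converges in probability to $J(P)$. Thus $h$ is an $L^2$ limit of functions of $D$, and $\hat h$ is the best such approximation. $\square$

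**Proof of Theorem 4.1.** We begin with two preliminary facts.

*The field $V$.* Stewart [18] proved that the projections onto a fixed subspace of $\mathbb R^d$ that are orthogonal for positive diagonal weights have uniformly bounded norms. Work on the coordinates where $P(o)>0$. By (4.1), $c_P-V_P/P$ is the projection of $c_P$ onto $\{\kappa v:v\in L_P\}^\perp$ for the weights $\kappa P$. Only finitely many subspaces occur and $c_P$ is bounded, so
$$|V_P(o)|\le C\,P(o).\tag{A.4}$$
Let $P_j\to P$ in $\mathcal M$. By (A.4) and (R.9), every limit point of $V_{P_j}$ lies in $L_P$. It satisfies (4.1), since $L_P\subset L_{P_j}$ for large $j$. As $\mathcal M$ is compact, $V$ is continuous on $\Gamma$.

*The limit of the error.* Suppose that the empirical law of the $z_i$ converges to $Q$. The number $n_o$ of observations equal to $o$ satisfies $n_o/n\to\kappa(o)Q(o)$ in probability. Consider a deterministic sequence of samples with these limits, along which $A=\{o:n_o>0\}$ is constant. Let $\Gamma_A$ be the closure of the set of points of $\Gamma$ that are positive on $A$, and put
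$$\ell_Q(\xi)=\sum_{Q(o)>0}\kappa(o)Q(o)\log\xi(o).$$
The posterior is carried by $\Gamma_A$, on which $\ell_Q$ has a finite maximum by (R.7).

All terms of the log-likelihood are nonpositive. Hence, for any $\eta>0$, the log-likelihood divided by $n$ is eventually at most $(1-\eta)\ell_Q$ everywhere. It converges uniformly to $\ell_Q$ near any point that is positive on $A$, and such points come arbitrarily close to the maximum. The posterior therefore concentrates on the maximizers of $\ell_Q$ over $\Gamma_A$.

The error $\overline Y-\widehat{\overline Y}{}^{\rm B}$ is the posterior mean of
$$\overline Y-\frac1N\sum_{i\notin s}E_P(\tau|x_i)-\frac1N\sum_{i\in s}E_P(\tau|o_i)=\sum_{Q(o)>0}\kappa(o)Q(o)c_P(o)+o(1),$$
with a remainder that is uniform in $P$. Call the last sum $e_Q(\xi)$. It is bounded, and continuous near the maximizers. At a maximizer, $Q(o)=0$ wherever $\xi(o)=0$, so (R.9) and (4.1) give
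$$e_Q(\xi)=\langle\nabla\ell_Q(\xi),V(\xi)\rangle.\tag{A.5}$$

*(c) implies (a).* By (A.4), a solution that starts positive on $A$ stays so. By the Arzelà–Ascoli theorem, every point of $\Gamma_A$ then lies on a solution that stays in $\Gamma_A$. Hence (A.5) vanishes at every maximizer, and the error tends to zero. There are finitely many sets $A$, and the laws $Q$ form a compact set. Passing to subsequences gives (a).

*(a) implies (b).* Let $\zeta$ be a normal at $\xi=(P(o))_o$. Write $\sum_+$ and $\sum_0$ for sums over $P(o)>0$ and $P(o)=0$. Choose $v\in L_P$ such that
$$\sum\nolimits_+\kappa vv'/P=\langle\zeta,v'\rangle\qquad\text{for all }v'\in L_P.$$
Write $v=(\gamma(o))_o$, with $\gamma(z)=0$ whenever $P(z)=0$. For small $\varepsilon>0$, $P+\varepsilon\gamma$ is a positive multiple $Z$ of a law $Q$ with the same support as $P$.

We claim that $\xi$ is the unique maximizer of $\ell_Q$ on $\Gamma$. Let $\xi+h\in\Gamma$. By strong concavity of the logarithm on $(0,1]$, there is $c>0$, free of small $\varepsilon$, such that
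$$Z\{\ell_Q(\xi+h)-\ell_Q(\xi)\}\le\sum\nolimits_+\kappa h+\varepsilon\sum\nolimits_+\kappa vh/P-c\sum\nolimits_+h^2.$$
Here $\sum_+\kappa h=-\sum_0\kappa h$, because $\sum_o\kappa(o)P(o)$ is the same for all kernels. On the space of all vectors $(\gamma'(o))_o$, the linear functional $\sum_+\kappa vh/P-\langle\zeta,h\rangle$ vanishes when $\sum_0|h|=0$, by (R.9). It is therefore bounded by $C\sum_0|h|$. Using (4.2), the right side above is at most
$$-(\min\kappa-C\varepsilon)\sum\nolimits_0h-c\sum\nolimits_+h^2+\frac\varepsilon2\|h\|^2.$$
Since $0\le h\le1$ in $\sum_0$, this is negative for all $h\ne0$ once $\varepsilon$ is small. The claim follows.

Take populations whose configurations lie in the support of $Q$ and whose empirical laws tend to $Q$. Then $\xi\in\Gamma_A$, and the error converges to $e_Q(\xi)$. Unbiasedness of $\hat\tau$ gives $\sum_+\kappa Pc_P=0$, so
$$Z\,e_Q(\xi)=\varepsilon\sum\nolimits_+\kappa vc_P=\varepsilon\sum\nolimits_+\kappa vV_P/P=\varepsilon\langle\zeta,V(\xi)\rangle.$$
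By (a), this is zero.

*(b) implies (c).* This is Lemma A.1. $\square$

**Proof of Corollary 4.2.** Take one cluster type and $\pi=1$. In either model, the closure of the family of laws of $p$ adds the point masses and the laws on $\{0,1\}$. Condition (R.7) is clear.

For (R.8), each law in the closure is determined by $Ep$ and $Ep^2$. This is immediate for the beta family. For two logistic-normal laws with the same mean, the quantile functions cross once, so the larger scale gives the strictly larger $Ep^2$. The laws on $\{0,1\}$ are those with $Ep^2=Ep$.

For (R.9), $P$ is strictly positive unless $p\in\{0,1\}$ almost surely. In that case, suppose that $\gamma(o)=0$ whenever $y_u$ is not constant. Then the $\gamma$-mass of $\{y_u\equiv1\}$ equals that of $\{y_j=1\}$ for each $j\in u$. As $k\ge2$, it does not depend on $u$. The same holds for $\{y_u\equiv0\}$. Thus $\gamma$ can be replaced by a function carried by the constant configurations, with these two masses, and (R.9) follows.

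Let $r$ be the number of ones in $o$, and let $\mu=Ep$. Then
$$c_P(o)=(1-\alpha)\frac Mk(r-k\mu)+\alpha\Big(\frac Mk-1\Big)\{r-kE(p|r)\}.$$
Put $V_1(o)=P(o)(r-k\mu)$ and $V_2(o)=P(o)\{r-kE(p|r)\}$. The vector $V_2$ is the velocity of the curve obtained by adding $t$ to $\operatorname{logit}p$. The vector $V_1$ is the velocity of the curve proportional to $P(o)e^{tr}$. This tilt is obtained by reweighting the law of $p$ by $(1-p+pe^t)^k$ and then making the same shift. So both vectors lie in $L_P$, and
$$V=(1-\alpha)\frac MkV_1+\alpha\Big(\frac Mk-1\Big)V_2.$$

By (4.2), normals are orthogonal to the velocity of any two-sided differentiable curve in $\Gamma$. In the logistic-normal model they are therefore orthogonal to $V_2$. In the beta$(a,b)$ model, $V_2=(a+b)V_1/(a+b+k)$, and the limiting laws have $V_2=V_1$ or $V_2=0$. Since $\alpha<1$, condition (b) of Theorem 4.1 says in both cases that normals are orthogonal to $V_1$. By Lemma A.1, this holds if and only if $\Gamma$ is closed under tilting by $e^{tr}$.

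If $k=2$, both closures realize every pair $(Ep,Ep^2)$ with $\mu^2\le Ep^2\le\mu$. Thus $\Gamma$ consists of all Bernoulli mixtures, and it is closed under tilting.

Let $k\ge3$, and let $a_r=E\{p^r(1-p)^{k-r}\}$. Take any sequence of strictly positive points of $\Gamma$ whose limit comes from a nondegenerate law on $\{0,1\}$. In the beta case $a,b\to0$, so
$$\frac{a_2}{a_1}=\frac{a+1}{b+k-2}\to\frac1{k-2}.$$
In the logistic-normal case, with location $\beta$ and scale $\sigma$, we have $\sigma\to\infty$ while $\beta/\sigma$ converges. By dominated convergence,
$$\frac{a_2}{a_1}\to\frac{\int e^{2\theta}(1+e^\theta)^{-k}\,d\theta}{\int e^{\theta}(1+e^\theta)^{-k}\,d\theta}=\frac1{k-2}.$$
If $\Gamma$ were closed under tilting, a fixed tilt $t\ne0$ would turn such a sequence into another of the same kind, with $a_2/a_1\to e^t/(k-2)$. This is impossible. $\square$
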